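\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\eps}{\epsilon}
\newcommand{\cube}{\{\pm 1\}^n}

\begin{document}

\title{On the Hardness of Learning Deep Random Networks:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Das, Gollapudi, Kumar, and Panigrahy that learning a random sign network from statistical queries has cost exponential in its depth. The original proof analyzes a non-linear Markov chain. We replace that analysis by a linear recurrence for one number, the expected noise stability of the network at noise rate $1/9$. For depth $h$ and width $n$ the resulting lower bound is $e^{\Omega(\min(h,n))}$.
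\end{abstract}

\section{Introduction}
\label{sec:intro}

A function computed by a small neural network can be hard to learn even when nobody has chosen the weights to make it so. Das, Gollapudi, Kumar, and Panigrahy~\cite{DGKP} established this for fully connected networks with Gaussian weights and sign activations, in the statistical query (SQ) model of Kearns~\cite{Kearns}. Informally, their main theorem, which we reprove in Section~\ref{sec:sq}, says the following.
\begin{quote}
To predict a random sign network noticeably better than by guessing, an SQ algorithm needs a number of queries or a precision that is exponential in the depth.
\end{quote}

The difficulty is to show that the outputs of the network on two inputs have exponentially small correlation. At width $n$, the cosine between two hidden representations fluctuates on the scale $1/\sqrt n$, so a smaller bound on its mean has to come from cancellation. The proof in~\cite{DGKP} treats this cosine as a Markov chain. It shows that the chain enters a neighborhood of zero, shows that it stays there, and conditions on this event. It then obtains the cancellation from a potential that measures the asymmetry of a distribution, whose contraction is proved in turn for point masses, two-point distributions, and general distributions.

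Our proof uses none of these steps. Let $S_h(\eps)$ be the expected noise stability of a depth-$h$ network at noise rate $\eps$. We remove the \emph{first} layer and regard it as a source of noise for the remaining ones. This gives
\[
S_{h+1}(1/9) \;\le\; S_h(1/6) + e^{-n/162} \;\le\; \tfrac67\, S_h(1/9) + e^{-n/162}.
\]
The first inequality is a Chernoff bound. The second holds for every odd function and is read off its Fourier expansion; it supplies all the cancellation we need. Since the same noise rate appears at both ends, exponential decay follows at once.

Nothing is lost by this route. The derivation in~\cite{DGKP} is for $h=o(\sqrt n)$, while ours gives $e^{\Omega(h)}$ for all $h=O(n)$, beyond which such a bound is false (Section~\ref{sec:ub}). The repulsion theorem of~\cite{DGKP} for worst-case pairs of inputs is no longer needed for hardness, but it too follows in a few lines (Section~\ref{sec:pairs}).

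\paragraph{Related work.}

Agarwal, Awasthi, and Kale~\cite{AAK} extend the SQ lower bound to general normalized activations in sufficiently wide networks, building on an analysis of the infinite-width kernel. They also show that hardness holds with constant probability over the weights. Power series with non-negative coefficients are a standard tool for infinite-width kernels~\cite{DFS}; we use the analogous positivity directly at finite width.

Noise sensitivity and its Fourier description go back to Benjamini, Kalai, and Schramm~\cite{BKS}; see also~\cite{ODonnell}. Jonasson, Steif, and Zetterqvist~\cite{JSZ} prove that the networks considered here are asymptotically noise sensitive, and Jonasson~\cite{Jonasson} treats networks with biases. Both works follow the Markov chain of Hamming distances through the layers. The observation that a layer outputs a noisy pair (Lemma~\ref{lem:layer}) appears in~\cite{JSZ}, where it is applied to the last layer. The square-root growth of small distances, with its Chernoff bound, is already in~\cite{DGKP}. Li and Mossel~\cite{LM} use the Fourier expansion to show that noise stability decays exponentially with depth for tree-like compositions of non-linear functions. Their argument needs the subfunctions to have disjoint inputs, which fails in a fully connected network. Our contribution is to close these ingredients into the recurrence displayed above.

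The passage from small correlations to SQ hardness is standard~\cite{Kearns,BFJKMR,BF,Szorenyi}. We include its proof for completeness.

\section{Background and notation}
\label{sec:prelim}

Throughout, $n \ge 3$. For $x,y\in\cube$, let $\theta(x,y)\in[0,\pi]$ be their angle and $\delta(x,y)$ the fraction of coordinates in which they differ. Since $1-2\delta=\cos\theta\ge 1-\theta^2/2$, we have
\begin{equation}
\label{eq:chord}
\theta(x,y)\ge 2\sqrt{\delta(x,y)}.
\end{equation}

A \emph{random layer} is the map $L(x)=\sgn(Wx)$ on $\cube$, where $W$ is an $n\times n$ matrix of independent $\mathcal N(0,1)$ entries.%
\footnote{This is the model of the introduction and the proofs of~\cite{DGKP}, although its Section~2 mentions uniform weights. Our count of the layers differs from theirs by at most an additive constant. Hidden layers wider than $n$ need no change in the argument, since they only improve~\eqref{eq:chernoff}.}
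For independent random layers $L_1,L_2,\dots$, write $x^{(h)}=L_h(\cdots L_1(x)\cdots)$ and $x^{(0)}=x$. The \emph{random network of depth $h$} outputs the first coordinate, $f_h(x)=x^{(h)}_1$. Thus $f_{h+1}$ is distributed as $f_h\circ L$, where $L$ is a random layer independent of $f_h$. Almost surely $\sgn$ is never evaluated at zero, so $f_h$ is odd: $f_h(-x)=-f_h(x)$.

For $\eps\in[0,1]$, an \emph{$\eps$-noisy pair} $(u,v)$ consists of a uniform $u\in\cube$ and a copy $v$ in which each bit is flipped independently with probability $\eps$. A binomial variable $X$ with mean $m$ satisfies the Chernoff bound $\Pr[X\le(1-\gamma)m]\le e^{-\gamma^2m/2}$ for $0<\gamma<1$~\cite[Theorem~4.5]{MU}. With $\gamma=1/3$, this gives
\begin{equation}
\label{eq:chernoff}
\Pr[\delta(u,v)<2\eps/3]\le e^{-\eps n/18}.
\end{equation}

The \emph{expected noise stability} of the network is
\[
S_h(\eps)=E[f_h(u)f_h(v)]\in[-1,1],
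\]
where the expectation is over the weights and an independent $\eps$-noisy pair. The following properties use only that $f_h$ is odd.

\begin{lemma}
\label{lem:shape}
(i) $S_h$ is non-increasing on $[0,1]$.
(ii) If $0\le\eps\le t\le 1-\eps$, then $|S_h(t)|\le S_h(\eps)$.
(iii) $S_h(1/6)\le\frac67 S_h(1/9)$.
\end{lemma}
\begin{proof}
Expand $f_h=\sum_{T\subseteq[n]}\hat f_h(T)\chi_T$, where $\chi_T(x)=\prod_{j\in T}x_j$. As $f_h$ is odd, only sets of odd size occur. For an $\eps$-noisy pair, $E[\chi_T(u)\chi_{T'}(v)]$ equals $(1-2\eps)^{|T|}$ if $T=T'$ and zero otherwise. Hence
\[
S_h(\eps)=\sum_{|T|\text{ odd}}E[\hat f_h(T)^2]\,(1-2\eps)^{|T|}.
\]
All three claims hold term by term. For (iii), note that $(2/3)^k=(6/7)^k(7/9)^k\le\frac67(7/9)^k$ for $k\ge1$.
\end{proof}

\section{A contraction property}
\label{sec:contraction}

We first express the effect of one layer in terms of noise, and then deduce that $S_h(1/9)$ decays exponentially.

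\subsection{A layer as noise}

\begin{lemma}
\label{lem:layer}
For all $h\ge0$ and fixed $x,y\in\cube$, we have $E[f_{h+1}(x)f_{h+1}(y)]=S_h(\theta(x,y)/\pi)$.
\end{lemma}
\begin{proof}
Write $f_{h+1}=f_h\circ L$ and $\theta=\theta(x,y)$, and let $w$ be a row of the matrix of $L$. The projection of $w$ to a plane containing $x$ and $y$ has a uniform direction, and the bits $\sgn(w\cdot x)$ and $\sgn(w\cdot y)$ differ on two arcs of directions, each of length $\theta$. So they differ with probability $\theta/\pi$, as in~\cite{GW}. Negating both bits preserves their joint law, and distinct rows are independent. Therefore $(L(x),L(y))$ is a $(\theta/\pi)$-noisy pair, and it is independent of $f_h$.
\end{proof}

\begin{lemma}
\label{lem:step}
For all $h\ge0$ and $\eps\in[0,1]$, we have $S_{h+1}(\eps)\le S_h(\sqrt\eps/2)+e^{-\eps n/18}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:layer}, $S_{h+1}(\eps)=E[S_h(\theta(u,v)/\pi)]$ for an $\eps$-noisy pair $(u,v)$. If $\delta(u,v)\ge2\eps/3$, then~\eqref{eq:chord} and $\pi^2<32/3$ give
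\[
\frac{\theta(u,v)}{\pi}\ge\frac2\pi\sqrt{\frac{2\eps}3}\ge\frac{\sqrt\eps}2 .
\]
In that case the integrand is at most $S_h(\sqrt\eps/2)$ by Lemma~\ref{lem:shape}(i), and this number is non-negative by Lemma~\ref{lem:shape}(ii). In the remaining case, whose probability is bounded by~\eqref{eq:chernoff}, the integrand is at most $1$.
\end{proof}

\subsection{Exponential decay}

\begin{corollary}
\label{cor:decay}
For all $h\ge0$, we have $S_h(1/9)\le(6/7)^h+7e^{-n/162}$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:step} and Lemma~\ref{lem:shape}(iii) give
\[
S_{h+1}(1/9)\le S_h(1/6)+e^{-n/162}\le\tfrac67S_h(1/9)+e^{-n/162}.
\]
The claim follows by induction from $S_0(1/9)\le1$.
\end{proof}

\section{Learnability}
\label{sec:learn}

Let the input distribution $D$ be uniform either on $\cube$ or, as in~\cite{DGKP}, on a half of the cube that contains one point of each pair $\{x,-x\}$. Fix a depth $h\ge1$, and put
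\[
\langle g,f\rangle=E_{x\sim D}[g(x)f(x)],\qquad \eta=(6/7)^h+8e^{-n/162}.
\]

\subsection{Statistical correlations}

\begin{lemma}
\label{lem:corr}
Every fixed $g:\cube\to[-1,1]$ satisfies $E[\langle g,f_h\rangle^2]\le\eta$.
\end{lemma}
\begin{proof}
Let $K(x,y)=E[f_h(x)f_h(y)]$. For independent $x,y\sim D$,
\begin{equation}
\label{eq:square}
E[\langle g,f_h\rangle^2]=E_{x,y}[g(x)g(y)K(x,y)]\le E_{x,y}|K(x,y)|.
\end{equation}
Negating $x$ or $y$ does not change $|K(x,y)|$, so we may take both uniform on the whole cube. Then $(x,y)$ and $(x,-y)$ are $\frac12$-noisy pairs, and by~\eqref{eq:chernoff} we have $\delta(x,y)\in[1/3,2/3]$ except with probability $2e^{-n/36}$. For such a pair $|\cos\theta(x,y)|\le1/3$, so $\theta(x,y)/\pi\in[1/6,5/6]$. Lemma~\ref{lem:layer}, Lemma~\ref{lem:shape}, and Corollary~\ref{cor:decay} now give
\[
|K(x,y)|\le S_{h-1}(1/6)\le\tfrac67S_{h-1}(1/9)\le(6/7)^h+6e^{-n/162}.
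\]
The other pairs contribute at most $2e^{-n/36}\le2e^{-n/162}$.
\end{proof}

\subsection{Statistical query hardness}
\label{sec:sq}

An SQ algorithm has access to its target $f$ only through queries $\psi:\cube\times\{\pm1\}\to[-1,1]$. An oracle of \emph{tolerance} $1/r$ may answer with any number within $1/r$ of $E_{x\sim D}[\psi(x,f(x))]$. The algorithm achieves \emph{advantage} $1/q$ if it outputs a hypothesis $\cube\to\{\pm1\}$ that agrees with $f$ with probability at least $1/2+1/q$ under $D$. It may be adaptive, randomized, and computationally unbounded.

\begin{theorem}
\label{thm:main}
There is an oracle of tolerance $1/r$ against which any algorithm making at most $p$ queries achieves advantage $1/q$ on $f_h$ with probability at most $(pr^2+q^2/4)\,\eta$, over the weights and its own coins. In particular, if $p\ge1$ and the algorithm succeeds with probability at least $1/2$, then
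\[
p\cdot\max(r,q)^2\ge\frac{2}{5\eta}=e^{\Omega(\min(h,n))}.
\]
\end{theorem}
\begin{proof}
Each query can be written as $\psi(x,b)=a(x)+b\,g(x)$, where $g(x)=(\psi(x,1)-\psi(x,-1))/2$ lies in $[-1,1]$. Its true value is $E_D[a]+\langle g,f_h\rangle$. The oracle answers $E_D[a]$ if $|\langle g,f_h\rangle|\le1/r$, and gives the true value otherwise.

Fix the coins, and simulate the algorithm for at most $p$ queries, always answering $E_D[a]$. Let $g_1,g_2,\dots$ be the functions $g$ of these queries, and let $g_0$ be the output (an arbitrary hypothesis if there is none). These functions do not depend on the weights. If $|\langle g_i,f_h\rangle|\le1/r$ for all $i\ge1$, then the real run coincides with the simulation, and its accuracy is $(1+\langle g_0,f_h\rangle)/2$. So success requires either $|\langle g_i,f_h\rangle|>1/r$ for some $i\ge1$, or $\langle g_0,f_h\rangle\ge2/q$. By Lemma~\ref{lem:corr}, Markov's inequality, and a union bound, this has probability at most $pr^2\eta+q^2\eta/4$. Now average over the coins. The last claim follows from $pr^2+q^2/4\le\frac54\,p\max(r,q)^2$.
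\end{proof}

For $h=O(n)$ we obtain $p\cdot\max(r,q)^2\ge e^{\Omega(h)}$, which is~\cite[Theorem~16]{DGKP} (the exponent is written there as $O(h)$). In this range, with tolerance $1/\mathrm{poly}(h)$, a constant advantage takes $e^{\Omega(h)}$ queries, and $\mathrm{poly}(h)$ queries give advantage only $e^{-\Omega(h)}$. For every depth $h=\omega(\log n)$, the parameters $p,q,r$ cannot all be polynomial in $n$.

\subsection{An upper bound}
\label{sec:ub}

The statement of~\cite[Theorem~16]{DGKP} leaves the range of $h$ implicit; the condition $h=o(\sqrt n)$ appears in the proof of the correlation bound on which it rests~\cite[Lemma~12]{DGKP}. Some restriction is necessary. For $z$ in the support of $D$, the query $\psi(x,b)=b\cdot\mathbf 1[x=z]$ with tolerance $2^{-n-1}$ reveals $f(z)$. Hence any target can be learned exactly with $p=2^n$, $r=2^{n+1}$, and $q=2$, that is, with $p\cdot\max(r,q)^2=2^{3n+2}$. A lower bound of $e^{\Omega(h)}$ can therefore hold only for $h=O(n)$, and Theorem~\ref{thm:main} covers this whole range.

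\section{On extending to arbitrary inputs}
\label{sec:pairs}

The proof of the main theorem is complete. We now show that Lemma~\ref{lem:step} also yields the repulsion theorem~\cite[Theorem~9]{DGKP}, without the factor $h$ that multiplies the middle term there. For inputs $x,y$, let $c_i=x^{(i)}\cdot y^{(i)}/n$.

\begin{theorem}
\label{thm:repulsion}
Let $d=\lceil\log_2\log_2n\rceil$. For all $x,y\in\cube$ with $x\ne\pm y$ and all $h\ge0$,
\[
|E[c_{d+h}]|=|E[f_{d+h}(x)f_{d+h}(y)]|\le(6/7)^h+7e^{-n/162}+d\,e^{-\sqrt n/72}.
\]
\end{theorem}
\begin{proof}
The equality holds because the rows of the last layer are identically distributed. Put $\eps_i=\frac14n^{-1/2^i}$. This sequence increases from $\eps_1=1/(4\sqrt n)$, and it satisfies $\eps_{i+1}=\sqrt{\eps_i}/2$ and $\eps_d\ge1/8$. Both $\delta(x,y)$ and $\delta(x,-y)$ are at least $1/n$, so~\eqref{eq:chord} gives $\theta(x,y)/\pi\in[\eps_1,1-\eps_1]$. By Lemma~\ref{lem:layer}, Lemma~\ref{lem:shape}(ii), and $d-1$ applications of Lemma~\ref{lem:step},
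\[
|E[f_{d+h}(x)f_{d+h}(y)]|\le S_{d+h-1}(\eps_1)\le S_h(\eps_d)+(d-1)e^{-\sqrt n/72}.
\]
Finally, $S_h(\eps_d)\le S_h(1/9)$, and Corollary~\ref{cor:decay} applies.
\end{proof}

Substituting this into~\eqref{eq:square} extends Lemma~\ref{lem:corr} to any fixed distribution $D$ on $\cube$: at depth $d+h$, replace $\eta$ by $\Pr_{x,y\sim D}[x=\pm y]$ plus the bound of Theorem~\ref{thm:repulsion}. The bound $(pr^2+q^2/4)\,\eta$ of Theorem~\ref{thm:main} then holds with the same replacement and the same proof.

\section{Conclusions}
\label{sec:conc}

The SQ hardness of deep random sign networks follows from two facts. A random layer raises the noise rate from $1/9$ to at least $1/6$, except with exponentially small probability. Such an increase removes at least one seventh of the noise stability of any odd function. We have not optimized these constants. The argument relies on the hidden units being Boolean, and it does not address the conjecture of~\cite{DGKP} for ReLU activations.

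\begin{thebibliography}{99}

\bibitem{AAK}
N.~Agarwal, P.~Awasthi, and S.~Kale.
A deep conditioning treatment of neural networks.
arXiv:2002.01523, 2020.

\bibitem{BKS}
I.~Benjamini, G.~Kalai, and O.~Schramm.
Noise sensitivity of Boolean functions and applications to percolation.
\emph{Publ. Math. IH\'ES}, 90:5--43, 1999.

\bibitem{BFJKMR}
A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich.
Weakly learning DNF and characterizing statistical query learning using Fourier analysis.
In \emph{STOC}, 1994.

\bibitem{BF}
N.~H. Bshouty and V.~Feldman.
On using extended statistical queries to avoid membership queries.
\emph{JMLR}, 2:359--395, 2002.

\bibitem{DFS}
A.~Daniely, R.~Frostig, and Y.~Singer.
Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity.
In \emph{NIPS}, 2016.

\bibitem{DGKP}
A.~Das, S.~Gollapudi, R.~Kumar, and R.~Panigrahy.
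On the learnability of deep random networks.
arXiv:1904.03866, 2019.

\bibitem{GW}
M.~X. Goemans and D.~P. Williamson.
Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming.
\emph{J. ACM}, 42(6):1115--1145, 1995.

\bibitem{Jonasson}
J.~Jonasson.
Annealed correlation and quenched noise sensitivity in biased deep neural networks.
arXiv:2610.27983, 2026.

\bibitem{JSZ}
J.~Jonasson, J.~E. Steif, and O.~Zetterqvist.
Noise sensitivity and stability of deep neural networks for binary classification.
arXiv:2308.09374, 2023.

\bibitem{Kearns}
M.~Kearns.
Efficient noise-tolerant learning from statistical queries.
\emph{J. ACM}, 45(6):983--1006, 1998.

\bibitem{LM}
R.~Li and E.~Mossel.
Noise sensitivity and learning lower bounds for hierarchical functions.
arXiv:2502.05073, 2025.

\bibitem{MU}
M.~Mitzenmacher and E.~Upfal.
\emph{Probability and Computing}.
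Cambridge University Press, 2005.

\bibitem{ODonnell}
R.~O'Donnell.
\emph{Analysis of Boolean Functions}.
Cambridge University Press, 2014.

\bibitem{Szorenyi}
B.~Sz\"or\'enyi.
Characterizing statistical query learning: Simplified notions and proofs.
In \emph{ALT}, 2009.

\end{thebibliography}

\end{document}
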